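# Minimax Portfolio Selection Using Stochastic Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an investor who trades $m$ assets for $T$ steps, pays a proportional commission $c$, and sees a noisy prediction of each price change. Batu and Taptagaporn bounded the regret against a clairvoyant greedy portfolio by a prediction error plus an implicit "positioning error". We give a portfolio model that replaces the positioning error by $\frac T2\log\frac1{1-c+c/m}$ and, for unbiased predictions, at least halves the prediction term. No model can improve either constant. We also obtain sublinear regret when near-ties are rare, and sharp bounds against the best trading strategy in hindsight.

## 1 Introduction

Online portfolio selection asks how to divide wealth among assets without a statistical model of the market. Cover [5] showed that an investor can match the growth rate of the best constant rebalanced portfolio (CRP) on every price sequence. An investor with price predictions can hope to compete with benchmarks that change their portfolio at every step.

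Batu and Taptagaporn [1] studied this question for the *optimal greedy portfolio*, which sees the next price change $x_t$ and maximises its wealth after one step, net of commission. Their investor applies the same rule to a prediction $\tilde x_t$. We call this the *plug-in model*. Writing $\epsilon_t=\log\tilde x_t-\log x_t$, their main result [1, Theorem 2] bounds its regret $R$ by

$$\mathbb E[R]\le\gamma+2\sum_{t=1}^T\mathbb E\|\epsilon_t\|_\infty. \tag{1}$$

The positioning error $\gamma$ is defined through the trajectories of the two portfolios, and is at most $\lambda T$, where $\lambda=\log\frac1{1-c}$. They also showed that the plug-in model can have linear regret for any $c>0$. This leaves open how much of (1) a different model could avoid.

### 1.1 Our Contributions

The answer is governed by the constant

$$\Lambda=\log\frac1{1-c+c/m}\le\min\Big\{\Big(1-\frac1m\Big)\lambda,\ \log m\Big\}.$$

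Our main result (Theorem 2) is a deterministic model that satisfies (1) with $\Lambda T/2$ in place of $\gamma$. It needs no knowledge of $T$ or of the errors. When the prices are fixed in advance and the errors have mean zero, it achieves

$$\mathbb E[R]\le\frac{\Lambda T}{2}+\sum_{t=1}^T\mathbb E\Big[\max_j\epsilon_t(j)\Big]. \tag{2}$$

Both constants in (2) are optimal. If the errors have a density, however concentrated, then every model has worst-case expected regret at least $\Lambda\lfloor T/2\rfloor$ (Theorem 5). For log-normal predictions, the second term is asymptotically exact as $m\to\infty$, and we find the minimax regret up to absolute constants for all parameters (Theorem 7).

A new model is needed for this improvement. With two assets and small noise, the plug-in model can lose almost $\lambda$ per step (Proposition 6), while ours loses at most about $\lambda/4$.

The linear term comes only from steps at which the benchmark's choice is nearly tied. A variant of our model pays it only for those steps. As the errors vanish, this variant has sublinear regret in every stationary market without exact ties, despite the commission (Theorem 3).

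Finally, we compete with the best trading strategy in hindsight, which dominates both the greedy portfolio and every CRP. With predictions for $w$ steps ahead, the optimal positioning error per step is exactly $\Lambda/(w+1)$ for two assets (Theorems 4 and 5). For $m\ge3$, we show that it lies between $\Lambda/(w+1)$ and $\Lambda/w$, and leave its exact value open.

### 1.2 Related Work

The closest work is [1]; see also Taptagaporn's thesis [12]. The cost model is due to Blum and Kalai [2]. Side information [6] and predictable sequences [10] bring predictions into regret bounds, but with benchmarks that are constant, or constant in each state. Singer's switching portfolios [11] compete with changing assets at a cost that grows with the number of switches. Rules that maximise the predicted net return remain in use; see Xie, Lin and Ching [14].

When only single-asset portfolios are allowed, our problem is a uniform metrical task system [3] with an additive performance measure. Predictions in problems with switching costs have been studied through fixed-horizon control [9, 4] and, for strongly convex costs, through gradient methods [8].

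The nearest general bound that we know is due to Wang et al. [13]. They plan over consecutive windows, paying twice the prediction error and one full switching cost per window. In our setting their argument gives $\lambda\lceil T/w\rceil+2\sum_t\|\epsilon_t\|_\infty$. Section 3.3 borrows planning in windows from this literature, and the work function from task systems. It reduces the cost per window by dividing wealth among several plans.

The weights in our main model come from the cut-off rule of Elton, Gruber and Padberg [7], which maximises the Sharpe ratio of equally correlated assets. We apply their rule with the matrix of exchange rates in place of a covariance matrix.

## 2 Preliminaries

There are $m\ge2$ assets, and $x_t\in(0,\infty)^m$ is the vector of price relatives at step $t$. We write $\mathcal B$ for the probability simplex, $e_j$ for its vertices, and $\mathbf 1$ for the all-ones vector. The product $\circ$, logarithms and inequalities of vectors are taken coordinate-wise.

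### 2.1 Transaction Costs

Fix $0<c<1$, and put $a=1-c=e^{-\lambda}$ and $\kappa=a+c/m=e^{-\Lambda}$. One unit of wealth sent from Asset $i$ to Asset $j$ arrives as $Q_{ij}$ units, where $Q_{ii}=1$ and $Q_{ij}=a$ for $i\ne j$.

A *holding* is a non-negative vector giving the wealth in each asset. A holding $h'$ is *affordable* from $h$ if there are flows $f_{ij}\ge0$ with

$$\sum_jf_{ij}=h(i)\quad\text{for all }i,\qquad\sum_iQ_{ij}f_{ij}\ge h'(j)\quad\text{for all }j.$$

At step $t$, a model chooses $\hat b_t\in\mathcal B$ and rebalances to the largest affordable multiple of it, as in [1, Section 5]. Its holding is then multiplied by $x_t$. The initial wealth is 1 and is placed free of charge, which we express by the convention $Q_{0j}=1$. The final wealth is $\hat S_T$.

Affordability is preserved by sums, by scaling, by increasing $h$ and by decreasing $h'$. To bound a model's wealth from below, it therefore suffices to exhibit successively affordable holdings proportional to its portfolios.

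The largest amount of Asset $k$ affordable from $h$ is $(Qh)(k)$. Trading never increases this amount, because $Q_{ik}\ge Q_{ij}Q_{jk}$.

The $m\times m$ matrix $Q$ is positive definite. We write $\langle p,p'\rangle_Q=\langle p,Qp'\rangle$, so that $\|p\|_Q^2=a(\sum_jp(j))^2+c\sum_jp(j)^2$. By the Cauchy–Schwarz inequality and $\|e_j\|_Q=1$, every $p\in\mathcal B$ satisfies

$$\sqrt\kappa\le\|p\|_Q\le1,\qquad(Qp)(j)=a+cp(j)\le\|p\|_Q. \tag{3}$$

### 2.2 Problem Setting

Before step $t$, a model with *horizon* $w$ has seen $x_1,\dots,x_{t-1}$ and positive predictions $\tilde x_1,\dots,\tilde x_{\min\{T,t+w-1\}}$. Unless stated otherwise, $w=1$, as in [1].

The greedy objective is linear in the flows, so the greedy portfolio can always hold a single asset $g_t$. We assume that it does, breaking ties by any fixed rule. With $g_0=0$, its assets and final wealth are given by

$$y_t(j)=Q_{g_{t-1}j}\,x_t(j),\qquad g_t\in\arg\max_jy_t(j),\qquad S_T^*=\prod_{t=1}^Ty_t(g_t).$$

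The regret is $R=\log(S_T^*/\hat S_T)$.

A sequence of assets $k=(k_1,\dots,k_T)$, with $k_0=0$, earns $S(k)=\prod_tQ_{k_{t-1}k_t}x_t(k_t)$. Following the fractions $f_{ij}/h(i)$ through time bounds the wealth of any strategy by a convex combination of the $S(k)$. Hence the best wealth in hindsight is $S_T^{\rm opt}=\max_kS(k)$. We put $R^{\rm opt}=\log(S_T^{\rm opt}/\hat S_T)$.

The investor can compute $g_{t-1}$ from past prices. Our model uses it to predict the benchmark's next choice, and divides its wealth among the plausible candidates.

**Definition 1 (Hedged Portfolio Model).** *At step $t$, let $\tilde y_t(j)=Q_{g_{t-1}j}\tilde x_t(j)$ and $u_t=\tilde y_t/\max_j\tilde y_t(j)$. Choose $s_t\in(a,1]$ so that*

$$p_t(j)=\frac{\max\{s_tu_t(j)-a,\,0\}}{c}$$

*defines a vector in $\mathcal B$. Take $\hat b_t(j)$ proportional to $Q_{g_{t-1}j}\,p_t(j)$.*

The sum of the $p_t(j)$ is continuous and strictly increasing in $s_t\in[a,1]$. It is 0 at $a$ and at least 1 at 1, so $s_t$ exists and is unique.

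## 3 Main Results

We first prove the regret bound and its refinement for markets with few ties. We then treat the best strategy in hindsight, and finish with lower bounds. The prediction error at step $t$ is measured by

$$\eta_t=\max_j\epsilon_t(j)-\epsilon_t(g_t),\qquad 0\le\eta_t\le2\|\epsilon_t\|_\infty.$$

### 3.1 Regret Bound

**Theorem 2.** *For all prices and all predictions, the model of Definition 1 satisfies*

$$R\le\frac{\Lambda T}2+\sum_{t=1}^T\eta_t.$$

*In particular, (1) holds with $\Lambda T/2$ in place of $\gamma$, even if the prices are chosen with knowledge of the errors. For fixed prices and errors of mean zero, (2) holds.*

*Proof.* We begin with a single rebalancing. Let $h$ be a holding with total wealth $W$, let $g$ be an asset, and let $p\in\mathcal B$. We claim that the holding $(KQ_{gj}p(j))_j$ is affordable from $h$ whenever

$$0\le K\le W\qquad\text{and}\qquad K\,(Qp)(g)\le(Qh)(g). \tag{4}$$

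If $Kp(g)\le h(g)$, leave $Kp(g)$ in Asset $g$. At least $K(1-p(g))$ remains, which is enough to send $Kp(j)$ to each $j\ne g$. Otherwise, leave all of $h(g)$ in place. The other assets can pay for the rest provided that

$$\frac{Kp(g)-h(g)}a+K(1-p(g))\le W-h(g).$$

This rearranges to $K(a+cp(g))\le aW+ch(g)$, which is the second condition in (4). The claim follows.

Next, let $p_1,\dots,p_T\in\mathcal B$ be arbitrary, and take $\hat b_t(j)$ proportional to $Q_{g_{t-1}j}p_t(j)$. Put $N_0=1$ and

$$N_t=\|p_t\|_Q,\qquad q_t=(Qp_t)(g_t),\qquad\omega_t=\frac{\langle p_t,y_t\rangle}{y_t(g_t)},\qquad\zeta_t=\log\frac{N_t^2}{\omega_tq_t}.$$

We will show that

$$R\le\sum_{t=1}^T\log\frac1{\min\{N_{t-1},N_t\}}+\sum_{t=1}^T\zeta_t. \tag{5}$$

Write the model's holding after rebalancing at step $t$ as $(S_{t-1}^*K_tQ_{g_{t-1}j}p_t(j))_j$, where $S_0^*=K_1=1$. After the price change, its holding in units of $S_t^*$ is

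$$h(j)=K_t\,p_t(j)\,\frac{y_t(j)}{y_t(g_t)}.$$

The total is $W=K_t\omega_t$. Since $g_t$ maximises $y_t$, we have $\omega_t\le1$, and so

$$(Qh)(g_t)=aK_t\omega_t+cK_tp_t(g_t)\ge K_t\omega_tq_t.$$

By (3), $q_t\le N_t$ and $(Qp_{t+1})(g_t)\le N_{t+1}$. Thus $K=K_t\omega_tq_t/\max\{N_t,N_{t+1}\}$ satisfies (4) with $g=g_t$ and $p=p_{t+1}$, and hence $K_{t+1}\ge K$. Substituting $\omega_tq_t=e^{-\zeta_t}N_t^2$ gives

$$K_{t+1}N_{t+1}\ge e^{-\zeta_t}\min\{N_t,N_{t+1}\}\,K_tN_t.$$

At the two ends, $K_1N_1=\min\{N_0,N_1\}$ and $\hat S_T/S_T^*=K_T\omega_T\ge e^{-\zeta_T}K_TN_T$, again using $q_T\le N_T$. Chaining these inequalities proves (5). By (3), each term of its first sum is at most $\Lambda/2$.

It remains to bound $\zeta_t$ for the weights of Definition 1. They satisfy $(Qp_t)(j)=\max\{a,s_tu_t(j)\}$, which equals $s_tu_t(j)$ whenever $p_t(j)>0$. Therefore

$$N_t^2=s_t\langle p_t,u_t\rangle,\qquad q_t\ge s_tu_t(g_t). \tag{6}$$

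For every $j$, we also have

$$\frac{y_t(j)}{y_t(g_t)}=e^{\epsilon_t(g_t)-\epsilon_t(j)}\frac{\tilde y_t(j)}{\tilde y_t(g_t)}\ge e^{-\eta_t}\frac{\tilde y_t(j)}{\tilde y_t(g_t)}. \tag{7}$$

Averaging over $p_t$ gives $\omega_t\ge e^{-\eta_t}\langle p_t,u_t\rangle/u_t(g_t)$. Together with (6), this yields $\omega_tq_t\ge e^{-\eta_t}N_t^2$, that is, $\zeta_t\le\eta_t$.

Finally, for fixed prices $g_t$ is deterministic. Errors of mean zero then give $\mathbb E\eta_t=\mathbb E\max_j\epsilon_t(j)$. □

The factor $1/2$ comes from the potential $K_tN_t$. A diversified portfolio can lose a factor $\kappa$ when it must concentrate. The potential charges $\sqrt\kappa$ when the portfolio spreads out and $\sqrt\kappa$ when it concentrates.

### 3.2 Sublinear Regret When Ties Are Rare

Define the benchmark's *margin* at step $t$ as

$$\mu_t=\log y_t(g_t)-\max_{j\ne g_t}\log y_t(j).$$

The *truncated model* follows Definition 1, but first replaces by zero every entry of $u_t$ below $e^{-\tau_t}$. Here

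$$\tau_t=\frac{1+F_{t-1}}t,\qquad F_t=|\{r\le t:\eta_r>\tau_r\}|,$$

so $\tau_t$ can be computed from past observations.

**Theorem 3.** *Let $Z=\{t\le T:\mu_t\le\tau_t+\eta_t\}$. For all prices and predictions, the truncated model satisfies*

$$R\le\Lambda\min\Big\{|Z|,\frac T2\Big\}+\sum_{t\in Z}\eta_t+\lambda\Big(2T\sum_{t=1}^T\eta_t\Big)^{1/2}.$$

*Suppose further that $(x_t)$ is stationary and that, almost surely, $\sum_{t\le T}\eta_t=o(T)$ and $x_1(i)/x_1(j)\notin\{1,a\}$ for all $i\ne j$. Then $\limsup_{T\to\infty}R/T\le0$ almost surely.*

*Proof.* We apply (5). If $t\notin Z$, then (7) gives $\tilde y_t(j)/\tilde y_t(g_t)\le e^{\eta_t-\mu_t}<e^{-\tau_t}$ for every $j\ne g_t$. Hence $p_t=e_{g_t}$, $N_t=1$ and $\zeta_t=0$. The first sum in (5) therefore has at most $\min\{2|Z|,T\}$ non-zero terms.

If the entry of $g_t$ survives truncation, then $\zeta_t\le\eta_t$ as before. Otherwise, (7) implies $\eta_t>\tau_t$. In that case $q_t=a$, $N_t^2\le\langle p_t,u_t\rangle$ and $\omega_t\ge e^{-\eta_t}\langle p_t,u_t\rangle$, so $\zeta_t\le\eta_t+\lambda$.

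At the $i$-th step with $\eta_t>\tau_t$, we have $\eta_t>i/T$. Thus $\sum_t\eta_t\ge F_T^2/(2T)$, which proves the regret bound.

For the stationary case, let $d_t>0$ be the least distance from any $\log(x_t(i)/x_t(j))$, $i\ne j$, to the set $\{0,\pm\lambda\}$. Then $\mu_t\ge d_t$. Also $F_T=o(T)$, so $\tau_t\to0$.

Fix $\delta>0$. Only $o(T)$ steps have $\tau_t>\delta$ or $\eta_t>\delta$, and every other step of $Z$ has $d_t\le2\delta$. Birkhoff's ergodic theorem gives

$$\limsup_{T\to\infty}|Z|/T\le\Pr[d_1\le2\delta\mid\mathcal I],$$

where $\mathcal I$ is the invariant $\sigma$-field. The right-hand side tends to zero almost surely as $\delta\to0$. □

### 3.3 Regret Against the Best Strategy in Hindsight

**Theorem 4.** *For every $T$ and $w\ge1$, there is a deterministic model with horizon $w$ such that, for all prices, all predictions and every optimal asset sequence $k$,*

$$R^{\rm opt}\le C+\sum_{t=1}^T\Big(\max_j\epsilon_t(j)-\epsilon_t(k_t)\Big),$$

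*with $C=(\lceil T/w\rceil-1)\Lambda$. For $m=2$, one can take $C=\Lambda T/(w+1)$.*

*Proof.* It suffices to treat exact predictions. Indeed, run a model for that case on the market $(\tilde x_t)$, and use its portfolios in the real market. Since $x_t\ge e^{-\max_j\epsilon_t(j)}\tilde x_t$, its real wealth is at least $\exp(-\sum_t\max_j\epsilon_t(j))$ times its simulated wealth. In the simulated market, $k$ earns $S_T^{\rm opt}\exp(\sum_t\epsilon_t(k_t))$. These two facts give the stated error term.

Assume, then, that $\tilde x_t=x_t$, and define

$$v_1=\mathbf 1,\qquad z_t=v_t\circ x_t,\qquad v_{t+1}(j)=\max_iQ_{ij}z_t(i).$$

Thus $z_t(j)$ is the largest wealth of an asset sequence of length $t$ ending in $j$, and $S_T^{\rm opt}=\max_jz_T(j)$. Let $\Phi_t$ be the largest number such that, at the start of step $t$, the model can afford $\Phi_tv_t(j)e_j$ for each $j$. Initially $\Phi_1=1$.

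**Any number of assets.** Divide time into blocks of length $w$, the last possibly shorter. For a block $[t,t']$, write $z=z_{t'}$, which is known at time $t$. Tracing the recursion backwards gives, for each $j$, a plan for the block that turns the current holding into $\Phi_tz(j)e_j$. Assigning a fraction $p(j)$ of the holding to plan $j$ yields $h=\Phi_t\,p\circ z$.

Let $B_{ij}=Q_{ij}z(j)/z(i)$. Since $B_{ij}+B_{ji}\ge2Q_{ij}$, the minimax theorem for matrix games and (3) give

$$\max_{p\in\mathcal B}\min_i(Bp)(i)=\min_{q\in\mathcal B}\max_{p\in\mathcal B}\langle q,Bp\rangle\ge\min_{q\in\mathcal B}\langle q,Bq\rangle\ge\kappa.$$

For a maximising $p$, we get $Qh\ge\kappa\Phi_tz$. Hence, for all $i$ and $j$,

$$(Qh)(j)\ge Q_{ij}(Qh)(i)\ge\kappa\Phi_tQ_{ij}z(i),$$

so $\Phi_{t'+1}\ge\kappa\Phi_t$. In the last block, we use only the best plan. This gives $\hat S_T\ge\kappa^{\lceil T/w\rceil-1}S_T^{\rm opt}$.

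**Two assets.** Now $\kappa=(1+a)/2$, and $h'$ is affordable from $h$ whenever $Qh'\le Qh$. To see this, suppose that $h'(1)>h(1)$. The first coordinate of the inequality says that $h(2)-h'(2)\ge(h'(1)-h(1))/a$, which is what the trade requires. The case $h'(2)>h(2)$ is symmetric, and $h'\le h$ needs no trade.

Call $n$ a *unit vector* if $n\ge0$ and $\|n\|_Q=1$. Let $\Psi_t$ be the largest number such that $\Psi_t\,n\circ v_t$ is affordable at step $t$ for every unit vector $n$. Each $e_j$ is a unit vector, and the coordinates of any unit vector sum to at most $\kappa^{-1/2}$. Hence

$$\sqrt\kappa\,\Phi_t\le\Psi_t\le\Phi_t. \tag{8}$$

Call step $t$ *decisive* if $t=T$ or $\min_jz_t(j)\le a\max_jz_t(j)$. At all other steps, $v_{t+1}=v_t\circ x_t$. The model proceeds in phases of two kinds. Suppose that a phase starts at step $t$.

*Pure phase.* If the visible window contains a decisive step, let $t'$ be the first one, and let $j$ maximise $z_{t'}(j)$. The model holds only Asset $j$ through step $t'$, and ends with at least $\Phi_tz_{t'}(j)$. If $t'=T$, this is $\Phi_tS_T^{\rm opt}$. Otherwise $v_{t'+1}=z_{t'}(j)Qe_j$, so $\Phi_{t'+1}\ge\Phi_t$.

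*Mixed phase.* If none of the $w$ visible steps is decisive, the model buys $\Psi_t\,n\circ v_t$, for a unit vector $n$ chosen below, and keeps it for $w$ steps. It ends with $\Psi_t\,n\circ v_{t+w}$. We claim that $n$ can be chosen so that

$$\Psi_{t+w}\ge\sqrt\kappa\,\Psi_t. \tag{9}$$

By symmetry, assume that $v_{t+w}$ is proportional to $(1,\xi)$ with $a<\xi\le1$. Put

$$\alpha=(1-a^2\xi,\ a\xi-a),\qquad\beta=(a-a\xi,\ \xi-a^2).$$

Then $Q\alpha=(1-a^2)(1,a\xi)$ and $Q\beta=(1-a^2)(a,\xi)$. Up to a common positive factor independent of $n$, the two coordinates of $Q(n\circ v_{t+w})$ are therefore $\langle n,\alpha\rangle_Q$ and $\langle n,\beta\rangle_Q$. By the Cauchy–Schwarz inequality and the affordability criterion above, (9) follows if

$$\langle n,\alpha\rangle_Q\ge\sqrt\kappa\,\|\alpha\|_Q\qquad\text{and}\qquad\langle n,\beta\rangle_Q\ge\sqrt\kappa\,\|\beta\|_Q. \tag{10}$$

Direct expansion gives

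$$\|\alpha\|_Q^2-\|\beta\|_Q^2=(1-a^2)^2(1-\xi^2)\ge0,$$

$$2\langle\alpha,\beta\rangle_Q-a\big(\|\alpha\|_Q^2+\|\beta\|_Q^2\big)=a(1-a^2)^2(1-\xi)^2\ge0.$$

Let $n$ be the bisector $\alpha/\|\alpha\|_Q+\beta/\|\beta\|_Q$, scaled to have norm 1. Its first coordinate is non-negative. So is its second, because $\beta(2)\ge-\alpha(2)\ge0$ and $\|\beta\|_Q\le\|\alpha\|_Q$.

By the second identity, the angle between $\alpha$ and $\beta$ has cosine at least $a$. The angle between $n$ and either vector thus has cosine at least $\sqrt{(1+a)/2}=\sqrt\kappa$. This proves (10), and hence (9).

By (8) and (9), a maximal run of $r\ge1$ mixed phases multiplies $\Phi$ by at least $\kappa^{(r+1)/2}$. Together with the pure phase that follows, the run takes at least $rw+1$ steps. Since $(r-1)(w-1)\ge0$, we have

$$\frac{r+1}2\le\frac{rw+1}{w+1}.$$

Multiplying over all runs gives $\hat S_T\ge\kappa^{T/(w+1)}S_T^{\rm opt}$. □

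For two assets and $w=1$, the positioning error is again $\Lambda T/2$, now against every trading strategy.

### 3.4 Matching Lower Bounds

The linear lower bound in [1, Theorem 4] concerns the plug-in model. The following bounds hold for all models.

**Theorem 5.** *Let $(\epsilon_1,\dots,\epsilon_T)$ have a law that does not depend on the prices. Consider any model, possibly randomised and with knowledge of this law.*

1. *If $w=1$ and the law has a density, then $\sup_{x^T}\mathbb E[R]\ge\Lambda\lfloor T/2\rfloor$.*
2. *For every $w$ and every law, including exact predictions, $\sup_{x^T}\mathbb E[R^{\rm opt}]\ge\Lambda\lfloor T/(w+1)\rfloor$.*

*The suprema are over price sequences $x^T=(x_1,\dots,x_T)$ fixed in advance.*

*Proof.* Let $n=\lfloor T/(w+1)\rfloor$ and $J_0=0$, and let $J_1,\dots,J_n$ be independent uniformly random assets. We first describe an *ideal market*, in which zero price relatives are allowed. It consists of $n$ blocks of length $w+1$. Block $i$ has

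- an opening step with $x(j)=1/Q_{J_{i-1}j}$ for all $j$;
- $w-1$ steps with $x=\mathbf 1$;
- a closing step with $x=e_{J_i}$.

Any remaining steps have $x=\mathbf 1$.

Suppose that, for each $i$, the history up to and including the opening trade of block $i$ is independent of $J_i$. For $i>1$, the wealth $S$ at the start of the block lies entirely in Asset $J_{i-1}$. For every $i$, the opening prices exactly offset the commission. The holding after the opening step is thus at most $Sp$ for some $p\in\mathcal B$, where $(S,p)$ is independent of $J_i$.

Trading cannot increase $(Qh)(J_i)$, so the wealth at the end of the block is at most $S(a+cp(J_i))$. Its conditional mean is at most $\kappa S$. The expected final wealth in the ideal market is therefore at most $\kappa^n$.

Now take a small $\delta>0$, and replace the zero price relatives by $\delta$. For part 1, also multiply coordinate $J_i$ of the opening step of block $i$ by $1+\delta$. Holding $J_i$ throughout block $i$ earns at least 1, and in part 1 this is exactly what the greedy portfolio does. So in both parts the benchmark's wealth is at least 1.

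The perturbation changes each $S(k)$ by $O(\delta)$, where constants may depend on $T$ and $c$. Consequently, $\hat S_T$ is at most $O(\delta)$ plus the wealth obtained by trading the same fractions $f_{ij}/h(i)$ in the ideal market.

In part 2, the closing step lies beyond the horizon at the opening trade. The required independence holds, and $\mathbb E\hat S_T\le\kappa^n+O(\delta)$.

In part 1, the opening log-prediction depends on $J_i$ only through the shift $\log(1+\delta)e_{J_i}$. If these shifts are removed from the predictions, the required independence holds again. Translation is continuous in $L^1$, so removing them changes the joint law of prices and predictions by $o(1)$ in total variation as $\delta\to0$. Since $\hat S_T\le(2/a)^T$, we obtain $\mathbb E\hat S_T\le\kappa^n+o(1)$.

In both parts, Jensen's inequality bounds the expected regret from below by $-\log\mathbb E\hat S_T\ge n\Lambda-o(1)$. Some fixed choice of $J_1,\dots,J_n$ attains at least this average. Letting $\delta\to0$ completes the proof. □

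The plug-in model does not attain the rate $\Lambda/2$. When it holds Asset $i$ out of two, it moves to the other asset $j$ exactly when $a\tilde x_t(j)>\tilde x_t(i)$. It can therefore remain in the worse asset indefinitely.

**Proposition 6.** *Let $m=2$, and let all error coordinates be independent and uniform on $[-\sigma,\sigma]$, where $0<2\sigma<\lambda$. On some fixed price sequence, the plug-in model has*

$$\mathbb E[R]\ge(\lambda-2\sigma)T-O(\lambda\sqrt T).$$

*On every fixed price sequence, the model of Definition 1 has $\mathbb E[R]\le(\lambda/4+\sigma/3)T$.*

*Proof.* Take $x_1=(1,a)$, then $\lceil\sqrt T\rceil$ steps equal to $(1,e^{-\sigma}/a)$, and then steps equal to $(1,ae^{2\sigma})$. The greedy portfolio always holds Asset 1.

The plug-in model also starts in Asset 1. In each middle step it leaves that asset with probability $\Pr[\epsilon_t(2)-\epsilon_t(1)>\sigma]=1/8$, and once it has left it never returns. Its log-wealth grows by $O(\lambda\sqrt T)$ during the middle steps and cannot grow afterwards. With probability at least $1-(7/8)^{\sqrt T}$, it loses $\lambda-2\sigma$ in every later step. This proves the first bound.

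The second bound is (2), with $\Lambda\le\lambda/2$ and $\mathbb E\max_j\epsilon_t(j)=\sigma/3$. □

## 4 Special Cases for the Prediction Errors

We now take $w=1$ and let all error coordinates be independent, with a scale $\sigma_t>0$ at step $t$. The minimax regret is

$$V_T=\inf_{\text{models}}\ \sup_{x^T}\ \mathbb E[R].$$

### 4.1 Log-Uniform Predictions

If $\epsilon_t(j)$ is uniform on $[-\sigma_t,\sigma_t]$, then $\mathbb E\max_j\epsilon_t(j)=\frac{m-1}{m+1}\sigma_t$. Theorems 2 and 5 give

$$\Lambda\Big\lfloor\frac T2\Big\rfloor\le V_T\le\frac{\Lambda T}2+\frac{m-1}{m+1}\sum_{t=1}^T\sigma_t.$$

For even $T$, the minimax regret therefore tends to exactly $\Lambda T/2$ as the noise vanishes. Also, $V_T/T\to\Lambda/2$ whenever $\sigma_t\to0$.

### 4.2 Log-Normal Predictions

If $\epsilon_t(j)\sim\mathcal N(0,\sigma_t^2)$, the standard bound $\mathbb E\max_j\epsilon_t(j)\le\sigma_t\sqrt{2\log m}$ gives the same two limits. In this case we can also match the prediction term.

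**Theorem 7.** *For log-normal predictions and $T\ge2$,*

$$V_T=\Theta\Big(T\min\{\lambda,\log m\}+\sum_{t=1}^T\min\{\sigma_t\sqrt{\log m},\ \log m\}\Big),$$

*with absolute constants. Moreover, for fixed $c$, $T$ and $\sigma_1,\dots,\sigma_T$, as $m\to\infty$,*

$$V_T=(1+o(1))\sqrt{2\log m}\,\sum_{t=1}^T\sigma_t.$$

*Proof.* Denote the two terms inside $\Theta(\cdot)$ by $A$ and $D$. For the upper bound, follow Definition 1, except that $p_t$ is uniform whenever $\sigma_t>\sqrt{\log m}$. At those steps $N_t^2=q_t=\kappa$ and $\omega_t\ge1/m$, so $\zeta_t\le\log m$. Inequality (5) then gives $V_T\le A/2+\sqrt2D$.

For the lower bound, fix $\rho\in(0,1)$, and put $\Delta=\rho\sqrt{2\log m}$ and $P=m^{-(1-\rho)^2}$. Let $\log x_t=\sigma_t\Delta e_{J_t}$, where the $J_t$ are independent uniformly random assets.

For a standard Gaussian vector $G$, let $L_j=\exp(\Delta G(j)-\Delta^2/2)$. Conditionally on the past, a change of measure and Jensen's inequality give

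$$\mathbb E[\hat b_t(J_t)]\le\frac1m\mathbb E\max_jL_j\le\frac1m\Big(m\,\mathbb EL_1^{1/\rho}\Big)^\rho=P.$$

At step $t$, the greedy portfolio grows by a factor of at least $ae^{\sigma_t\Delta}$. The model grows by a factor of at most $1+(e^{\sigma_t\Delta}-1)\hat b_t(J_t)$. Applying Jensen's inequality again, we get

$$V_T\ge\sum_{t=1}^TH_P(\sigma_t\Delta)-\lambda T,\qquad H_P(z)=-\log\big(P+(1-P)e^{-z}\big). \tag{11}$$

As $m\to\infty$ with the other parameters fixed, $H_P(\sigma_t\Delta)=\sigma_t\Delta-o(1)$. Letting $\rho\to1$ afterwards, and comparing with (2), proves the second statement.

For the first statement, note that $H_P$ is increasing and concave, with $H_P(0)=0$. The ratio

$$\frac{H_P(\log(1/P))}{\log(1/P)}=\frac{\log(P(2-P))}{\log P}$$

is positive and continuous for $0<P\le2^{-1/4}$, and tends to 1 as $P\to0$. Hence there is an absolute $\nu>0$ such that $H_P(z)\ge\nu\min\{z,\log(1/P)\}$ for all such $P$ and all $z\ge0$.

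Since $\Lambda=H_{1/m}(\lambda)$, Theorem 5 gives $V_T\ge\nu A/3$. If $\lambda\ge\log m$, then $D\le A$ and we are done. Otherwise, (11) with $\rho=1/2$ gives $V_T\ge\nu D/4-A$. Combining the two lower bounds yields $V_T=\Omega(A+D)$. □

## 5 Portfolio Computation

The portfolio of Definition 1 has a closed form. Let $U_r$ be the sum of the $r$ largest entries of $u_t$. Since $\sum_j\max\{su_t(j)-a,0\}=\max_{0\le r\le m}(sU_r-ra)$, we have

$$s_t=\min_{1\le r\le m}\frac{c+ra}{U_r}.$$

Thus $\hat b_t$ is found by one sort, in $O(m\log m)$ arithmetic operations. The only information about the past that it requires is the index $g_{t-1}$. The truncated model additionally stores $t$ and $F_{t-1}$.

For Theorem 4, the vectors $v_t$ take $O(m)$ operations per step, because $v_{t+1}(j)=\max\{z_t(j),\,a\max_iz_t(i)\}$. The general model then solves one $m\times m$ matrix game per block by linear programming. The two-asset model uses the explicit bisector.

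## References

1. Batu, T., Taptagaporn, P.: Competitive portfolio selection using stochastic predictions. In: Algorithmic Learning Theory (ALT 2016), pp. 288–302. Springer (2016)
2. Blum, A., Kalai, A.: Universal portfolios with and without transaction costs. Machine Learning 35(3), 193–205 (1999)
3. Borodin, A., Linial, N., Saks, M.E.: An optimal on-line algorithm for metrical task system. Journal of the ACM 39(4), 745–763 (1992)
4. Chen, N., Agarwal, A., Wierman, A., Barman, S., Andrew, L.L.H.: Online convex optimization using predictions. In: SIGMETRICS (2015), arXiv:1504.06681
5. Cover, T.M.: Universal portfolios. Mathematical Finance 1(1), 1–29 (1991)
6. Cover, T.M., Ordentlich, E.: Universal portfolios with side information. IEEE Transactions on Information Theory 42(2), 348–363 (1996)
7. Elton, E.J., Gruber, M.J., Padberg, M.W.: Simple criteria for optimal portfolio selection. Journal of Finance 31(5), 1341–1357 (1976)
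8. Li, Y., Qu, G., Li, N.: Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780 (2018)
9. Lin, M., Liu, Z., Wierman, A., Andrew, L.L.H.: Online algorithms for geographical load balancing. In: International Green Computing Conference (2012)
10. Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: COLT, pp. 993–1019 (2013)
11. Singer, Y.: Switching portfolios. In: UAI (1998), arXiv:1301.7413
12. Taptagaporn, P.: Algorithmic learning from financial predictions. PhD thesis, London School of Economics and Political Science (2017)
13. Wang, K., Song, Z., Theocharous, G., Mahadevan, S.: Smoothed online combinatorial optimization using imperfect predictions. arXiv:2204.10979 (2022)
14. Xie, G.C., Lin, A.Q., Ching, W.K.: Gated payoff-weighted net profit maximization for online portfolio selection with transaction costs. arXiv:2611.29552 (2026)
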